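\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}
\title{Dilute spin glasses with any prescribed number\\
of steps of replica symmetry breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $r\ge1$ we construct a dilute Ising spin glass, with Poisson
connectivity and bounded interactions of a fixed large arity, that has
exactly $r$ steps of replica symmetry breaking. More precisely, after a
suitable perturbation of order $o(N)$, every subsequential limit of its
spin distribution is a M\'ezard-Parisi structure of depth $r$, and of no
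smaller depth. The parameters of the cascade can be prescribed up to an
arbitrarily small error, and the overlap can be made to take any number
of values from $2$ to $r+1$. Stability relations valid for all dilute
models can therefore exclude no finite depth, and cannot bound the depth
in terms of the number of values of the overlap.
\end{abstract}

\section{Introduction}

The state of a dilute spin glass is described by the joint law of its
multi-overlaps. Barra and De Sanctis \cite{bds} derived from stochastic
stability a hierarchy of constraints on this law, extending those of
Aizenman and Contucci \cite{ac}. They also pointed to two stronger forms
of rigidity: that quasi-stationary structures might all be cascades, and
overlap equivalence \cite{prt}. We ask how far such a programme can go.

Much is now known on the positive side. The M\'ezard-Parisi formula
\cite{mp} has been proved for the standard models \cite{pmp,oai}.
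Panchenko \cite{pfds} showed that the self-averaging identities of
\cite{dsf} characterize the closure of the M\'ezard-Parisi structures of
finite depth. He observed there that an abstract structure may have more
levels than its overlap detects, something that a small extensive change
of the Hamiltonian prevents \cite{pfin,pmp}; see also the exceptional
case in \cite{pone}. These results do not say which structures are
produced by dilute models. One step of symmetry breaking has been
established in some sparse models, such as random regular NAE-SAT
\cite{nss}, and Aronow and Lopatto \cite{al} obtained every finite depth
in fully connected Gaussian models. We know of no dilute model proved to
have exactly $r$ steps for a finite $r\ge2$. The difficulty is in the
word ``exactly'': the order parameter is a tower of distributions, and
further splitting must be excluded at each level and for all
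multi-overlaps.

We show that every finite depth occurs, and that any number of the
initial levels, short of all of them, can be hidden from the overlap.
Each interaction contains a small copy of Derrida's Generalized Random
Energy Model \cite{der}. A moment computation, in the spirit of the
versions of that model based on empirical measures \cite{bk}, describes
the Gibbs measure up to an error that is small for large arity. The main
work is to remove this error at fixed arity, by proving that the cavity
equation is a contraction at every level of the tree. We use the
framework of \cite{phe,ap}, and the plan of removing the shared variables
from the leaves to the root comes from \cite{pfin}. The contraction rests
on random coding arguments in the tradition of Shannon and Wyner
\cite{wyn}.

Section \ref{model} defines the model and states the theorem. Section
\ref{cavity} sets up the limiting cascade and the cavity equation.
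Section \ref{clause} studies one added interaction, and Section
\ref{exact} completes the proof. Two longer computations are placed in
the appendices, after the concluding remarks.

\section{Model and notation}\label{model}

Replicas $\sigma^1,\sigma^2,\dots\in\{-1,1\}^N$ are independent samples
from the Gibbs measure, $\langle\cdot\rangle$ is the average over
replicas and disorder, and
$q_{1\cdots n}=N^{-1}\sum_i\sigma_i^1\cdots\sigma_i^n$. A \emph{limit} of
a model is a subsequential limit in law of the array $(\sigma_i^b)$. In a
rooted tree, $v\preceq a$ means that $v$ is on the path from the root to
$a$, $a|_k$ is the vertex of depth $k$ on this path, and $a\wedge a'$ is
the depth of the last common ancestor.

\begin{definition}
A {\bf M\'ezard-Parisi structure} of depth $r$ is the law of the
following array. Each replica chooses a leaf $\alpha\in\N^r$ according to
the weights of a Ruelle cascade with parameters
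$0<\zeta_1<\dots<\zeta_r<1$. Its spins are then drawn independently, with
means $\mathsf s((x^i_\beta)_{\beta\preceq\alpha})$. Here
$\mathsf s:[0,1]^{r+1}\to[-1,1]$ is deterministic and the $x^i_\beta$ are
independent uniform variables.
\end{definition}

By the invariance of the cascade, these structures are stochastically
stable. They satisfy the Aizenman-Contucci relations for multi-overlaps
of \cite{bds}, as well as the identities of \cite{dsf}; see \cite{pfds}.

Fix integers $1\le h\le r$, a mean degree $c>0$, and
$0<m_1<\dots<m_r<m_{r+1}=1$. The arity $K$ is chosen last. Positive
constants $C,\kappa$ may change from line to line and do not depend on
$K$ or $N$.

\subsection*{The ideal site}

For $\epsilon\in\{-1,1\}^r$ and a small $t\in(0,1/4r]$, fixed by Lemma
\ref{entropy}, put
\[
f(\epsilon)=\epsilon^h\Big(\frac12+t\sum_{l\ne h}\epsilon^l\Big),
\qquad \tfrac14\le|f|\le\tfrac34 .
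\]
A site of degree $d$ has $d$ \emph{ports}, with vectors
$\epsilon_1,\dots,\epsilon_d$. Let $\E_l$ be the uniform average over
$Y_l=(\epsilon^l_e)_{e\le d}$, and define
\[
X_r=\ln\frac12\sum_{\sigma=\pm1}\prod_{e\le d}(1+f(\epsilon_e)\sigma),
\qquad X_{l-1}=\frac1{m_l}\ln\E_l e^{m_lX_l}.
\]
The \emph{ideal law} $Q$ of $Y=(Y_0,\dots,Y_{r+1})$ is defined level by
level. The degree $Y_0=d$ is Poisson of mean $c$. For $1\le l\le r$,
$Y_l$ has conditional density $e^{m_l(X_l-X_{l-1})}$. The spin
$Y_{r+1}=\sigma$ has probability proportional to
$\prod_e(1+f(\epsilon_e)\sigma)$. Notice that $Q$ is invariant under the
simultaneous reversal of $Y_h$ and $\sigma$.

Writing $\mathsf H$ for the Shannon entropy under $Q(\cdot|Y_0=d)$, set
\[
J^l_{d,i}=\ln2-\mathsf H(\epsilon^l_i\,|\,\epsilon^l_1,\dots,
\epsilon^l_{i-1},Y_{<l}),\qquad R_l=\frac1c\,\E\sum_{i\le d}J^l_{d,i}.
\]

\begin{lemma}\label{entropy}
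Let $t$ be small and $1\le l\le r$. For $d=2$ the coefficient of
$\epsilon_1^l\epsilon_2^l$ in $X_l$ is not zero, and
$\epsilon_1^h\epsilon_2^h$ has positive mean. If $d$ is Poisson of mean
$c$ and $n$ is binomial with parameters $d,z$, then
\begin{equation}\label{han}
\E\sum_{i\le n}J^l_{d,i}\le cR_lz-\kappa z(1-z),\qquad
\E J^l_{d+1,1}<R_l<\E J^l_{d+1,d+1}.
\end{equation}
\end{lemma}

\begin{proof}
For $d=2$, $X_l$ is a smooth function of $t$ and of the two sums
$u_e=\frac12+t\sum_{i\le l,\,i\ne h}\epsilon^i_e$. At $t=0$ this function
is $\ln(1+\epsilon_1^h\epsilon_2^hu_1u_2)$ if $l\ge h$, and
$\phi(u_1u_2)$ if $l<h$, where
$\phi(u)=m_h^{-1}\ln\frac12[(1+u)^{m_h}+(1-u)^{m_h}]$. All nonzero Taylor
coefficients of $\phi$ are negative. In both cases, then, the mixed
derivative at $u_1=u_2=1/2$ is not zero. For $l\ne h$ the coefficient in
question is $t^2$ times this derivative, plus $O(t^3)$. For $l=h$ it is
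$\frac12\ln\frac53+O(t)$. This proves the first claims, and gives
$J^l_{2,1}<J^l_{2,2}$.

The ports are exchangeable, so $J^l_{d,i}$ is nondecreasing in $i$. Hence
$\sum_{i\le n}J^l_{d,i}\le\frac nd\sum_{i\le d}J^l_{d,i}$, strictly when
$(d,n)=(2,1)$, which gives the first inequality. The others follow from
$R_l=\E\,(d+1)^{-1}\sum_{i\le d+1}J^l_{d+1,i}$.
\end{proof}

\subsection*{The Hamiltonian}

Take a tree of depth $r$ in which a vertex of depth $l-1$ has
$L_l=2\lceil e^{R_lK}\rceil$ children, and call its leaves \emph{rows}.
Match the siblings of depth $h$ in pairs. Exchanging partners, together
with their subtrees, defines an involution $v\mapsto\bar v$ at depths
$\ge h$. A \emph{column} assigns uniform signs to the vertices other than
the root. The signs are independent, except that those of $v$ and
$\bar v$ are opposite at depth $h$ and equal at greater depths.

A \emph{table} consists of independent columns $j=0,\dots,K-1$. Let
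$\epsilon_j(a)\in\{-1,1\}^r$ list the signs of column $j$ along the path
to row $a$, and let $f_j(a)=f(\epsilon_j(a))$, so that
$f_j(\bar a)=-f_j(a)$. The interaction, or \emph{clause}, is
\[
\psi=\sum_aW_a,\qquad
W_a(\sigma_0,\dots,\sigma_{K-1})=\prod_{j=0}^{K-1}(1+f_j(a)\sigma_j).
\]
The function $\ln\psi$ is bounded and even, and its law is invariant
under permutations of its arguments. The model, at inverse temperature
one, is
\begin{equation}\label{ham}
-H_N(\sigma)=\sum_{\nu=1}^{P_{cN/K}}
\ln\psi_\nu(\sigma_{i_{\nu,0}},\dots,\sigma_{i_{\nu,K-1}}),
\end{equation}
where $P_{cN/K}$ is Poisson of mean $cN/K$, and the tables and the
uniform indices are independent. Expanding the sums over rows, we regard
a replica as a pair $(\sigma,\ba)$, with one row $a_\nu$ for each clause.

The perturbation is the usual Gaussian one, applied to the rows of a few
auxiliary clauses. Put $a\sqcap a'=\max(a\wedge a',a\wedge\bar a')$. Let
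$\varsigma(a,a')$ be $1$ if $a\wedge a'\ge h$, $-1$ if
$a\wedge\bar a'\ge h$, and $0$ otherwise. Both kernels are positive
semi-definite. Take $M'=\lfloor N^{9/10}\rfloor$ further independent
clauses and define on their rows
\[
\hat q(\ba,\ba')=\frac1{M'}\sum_{\nu\le M'}
\Big(\frac{a_\nu\sqcap a'_\nu}{3r}+\frac23\varsigma(a_\nu,a'_\nu)\Big).
\]
Let $g=N^{3/10}\sum_{p\ge1}2^{-p}y_pg_p$, where the $g_p$ are independent
centered Gaussian processes of covariance $\hat q^{\,p}$, and set
\[
-H'_N(\sigma)=\ln\sum_{\ba}e^{g(\ba)}\prod_{\nu\le M'}W_{\nu,a_\nu}(\sigma).
\]
Thus $H'_N$ is independent of $H_N$, and $\E\max|H'_N|=O(N^{9/10})$ at
fixed $K$. The logarithm of the partition function has variance $O(N)$.
By the standard argument of \cite[Section 3.2]{book}, we can therefore fix
numbers $y_p=y_p(N)\in[1,2]$ such that
\begin{equation}\label{gg}
n\langle\Phi\,\hat q_{1,n+1}^{\,p}\rangle
-\langle\Phi\rangle\langle\hat q_{12}^{\,p}\rangle
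-\sum_{b=2}^n\langle\Phi\,\hat q_{1b}^{\,p}\rangle\longrightarrow0
\end{equation}
for all $n,p$ and all uniformly bounded functions $\Phi$ of $n$ replicas
and of the non-Gaussian disorder.

\begin{theorem}\label{main}
Fix $r,h,c,m_1,\dots,m_r$ as above and $\varepsilon>0$. If $K$ is large
enough, every limit of the model $H_N+H'_N$ has the following properties.
\begin{enumerate}
\item It is a M\'ezard-Parisi structure of depth $r$, with
$|\zeta_l-m_l|<\varepsilon$ for all $l$.
\item It is not a M\'ezard-Parisi structure of any smaller depth.
\item The overlap takes exactly $r-h+2$ values, the smallest being $0$.
\item On the event that $q_{12}$ and $q_{34}$ take the largest value and
$q_{13}=0$, the multi-overlap $q_{1234}$ takes exactly $h$ values.
\end{enumerate}
\end{theorem}

For $h=1$ the overlap detects every level. For $h=r$ it takes two values,
as in a one-step phase, whatever the value of $r$.

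\section{Cavity approach and cascades}\label{cavity}

A replica gives each site $i$ a datum $Y_i$ of the kind described by $Q$:
its degree, the signs read by the chosen rows at its ports, and its spin.
A \emph{genealogy} of $n$ replicas is an ultrametric array
$k=(k_{bb'})$ with values in $\{0,\dots,r\}$. Let $Q^k$ be the law of $n$
copies of $Y$ generated along this tree, so that copies $b,b'$ share
$Y_{\le k_{bb'}}$ and then evolve independently. The following
approximate description is proved in Appendix \ref{moments}.

\begin{proposition}\label{coarse}
Fix $n$ and $\varepsilon>0$, and let $K$ be large. Consider the system
with all the clauses, auxiliary ones included, and with $g=0$. With
probability tending to one, the following hold outside a set of
$n$-tuples of replicas of Gibbs weight $e^{-\kappa N}$.
\begin{enumerate}
\item For each pair $b\ne b'$, the value of
$(a^b_\nu\sqcap a^{b'}_\nu,\varsigma(a^b_\nu,a^{b'}_\nu))$ is the same,
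say $(k_{bb'},\varsigma_{bb'})$, for all but a fraction $\varepsilon$ of
the clauses.
\item If no $\varsigma_{bb'}$ is $-1$, the empirical law of
$(Y_i^1,\dots,Y_i^n)_{i\le N}$ is within $\varepsilon$ of $Q^k$ in total
variation.
\end{enumerate}
\end{proposition}

The auxiliary clauses are a uniformly random subset of all clauses. Hence
the first statement holds among them too, with $2\varepsilon$, outside a
set of weight $e^{-\kappa M'}$. Since $\E\max|g|=O(N^{3/4})=o(M')$, the
exceptional sets remain negligible when $g$ is restored. In particular
$k_{bb'}$ can be read from $\hat q_{bb'}$.

Pass to a subsequence along which $(Y_i^b)$ and $(\hat q_{bb'})$ converge
jointly in law. The identities (\ref{gg}) imply $\hat q_{bb'}\ge0$, by
Talagrand's positivity principle \cite[Chapter 2]{book}, and this
excludes $\varsigma_{bb'}=-1$. So in the limit, almost surely,
\begin{equation}\label{close}
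\text{the empirical law of the data of $n$ replicas is }Q^k+o(1).
\end{equation}
From here until the appendices, $o(1)$ refers to $K\to\infty$ and is
uniform over the possible limits.

Let $\zeta_l=\PP(k_{12}<l)$ and $\zeta_{r+1}=1$. By (\ref{gg}), given the
data and the genealogy of the first $n$ replicas,
\begin{equation}\label{rule}
\PP(k_{b,n+1}\ge l\,|\,\cdot\,)=\frac{n_l(b)-\zeta_l}{n},
\end{equation}
where $n_l(b)$ counts the $b'\le n$, $b$ included, with $k_{bb'}\ge l$.
When $0<\zeta_1<\dots<\zeta_r<1$, this is the sampling rule of the Ruelle
cascade.

Consider variables generated in levels $0,\dots,r+1$, and let $\E_k$
integrate level $k$ given the previous ones. For a bounded function
$F=F_{r+1}$ set
\begin{equation}\label{tilt}
F_{k-1}=\frac1{\zeta_k}\ln\E_ke^{\zeta_kF_k},\qquad
\rho_k=e^{\zeta_k(F_k-F_{k-1})},\qquad 1\le k\le r+1 .
\end{equation}
The \emph{tilt by $F$} gives level $k$ the conditional density $\rho_k$
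and leaves level $0$ alone. Tilting by $F$ and then by $F'$ is tilting by
$F+F'$. Changing $F$ by at most $A$ changes each $F_k$ by at most $A$.

We use the following invariance property
\cite{bs}, \cite[Theorem 4.4]{book}. Attach such variables to the
vertices of a Ruelle cascade, independently over siblings, with level
$r+1$ describing a replica inside its leaf. After reweighting by $e^F$
and reordering, the weights are again those of the cascade. They are
independent of the variables, which are now generated by the tilted
kernels.

\begin{lemma}[Cavity equation]\label{cav}
Conditioning on the degrees $d_1,\dots,d_n$ of $n$ sites does not change
the limiting law of the genealogy and of the other sites. The conditioned
array is obtained from the unconditioned one as follows. Add $n$ new
spins, attach $d_i$ new clauses to the $i$-th through their port $0$,
attach all other ports to distinct fresh sites, reweight by these
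clauses, and discard the fresh sites.
\end{lemma}

\begin{proof}
The empirical law of the degrees has a deterministic limit and the sites
are exchangeable, which gives the first statement. With probability
tending to one, no auxiliary clause meets the $n$ sites, and the clauses
that meet them have the form described. These clauses are independent of
the rest of the system, which is the model conditioned to have no clause
of (\ref{ham}) at the $n$ sites. By the first statement, this rest has
the same limit. The reweighting passes to the limit because its
normalization lies in a compact subset of $(0,\infty)$, where its inverse
is a uniform limit of polynomials.
\end{proof}

\begin{lemma}\label{param}
We have $\zeta_l=m_l+o(1)$ for all $l$.
\end{lemma}

\begin{proof}
Let $\zeta\to\zeta^\infty$ along a sequence $K\to\infty$. By Lemma
\ref{cav}, the signs at a site of degree two are distributed as those at
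two sites of degree one, reweighted by $1+f(\epsilon_1)f(\epsilon_2)$. At
degree one $X_r=0$. So by (\ref{close}) the signs before reweighting
become independent uniform marks on the genealogical tree.

In the limit, the reweighted law for one replica is thus the tilt of the
uniform law by $X_r$, with exponents $\zeta^\infty$. For distinct
exponents in $(0,1)$ this is the invariance property. It extends to the
other cases by continuity of (\ref{rule}) and (\ref{tilt}). By
(\ref{close}) the same law is $Q(\cdot|d=2)$. If $\zeta^\infty_k=m_k$ for
$k>l$, the two densities at level $l$ are proportional to
$e^{\zeta_l^\infty X_l}$ and $e^{m_lX_l}$. Since $X_l$ depends on $Y_l$ by
Lemma \ref{entropy}, we get $\zeta^\infty_l=m_l$.
\end{proof}

For large $K$ the genealogy is therefore that of a cascade of depth $r$.
Label the replicas by $\gamma\in\N^{r+1}$, ordering clusters by weight
and replicas in a leaf by appearance. Iterating (\ref{rule}) and using
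exchangeability, the law of the data of finitely many replicas, given the
whole genealogy, depends only on their own genealogy. As in \cite{phe},
the array $(Y_i^\gamma)$ is then independent of the weights, and is
invariant under permutations of the sites and automorphisms of the tree.
By \cite{ap}, an array with these symmetries can be represented as
\begin{equation}\label{rep}
Y_i^\gamma=\mathsf Y\big((\omega_\beta)_{\beta\preceq\gamma},
(x^i_\beta)_{\beta\preceq\gamma}\big)
\end{equation}
with independent uniform variables. Along one path we write
$\omega=(\omega_0,\dots,\omega_{r+1})$ and $x=(x_0,\dots,x_{r+1})$. The
variables $\omega$ are shared by all sites, and our task is to show that
they have no effect on the spins. We first show that their effect is
uniformly small.

\begin{lemma}\label{couple}
After enlarging the variables $x_k$, there are functions
$Y_k^\circ(\omega_{\le k},x_{\le k})$ with the following properties for
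almost every $\omega$. Given $x_{<k}$, $Y^\circ_k$ has law
$Q(\cdot|Y^\circ_{<k})$. Moreover $\PP_x(Y^\circ\ne Y)\le o(1)$, uniformly
in $\omega$.
\end{lemma}

\begin{proof}
Let $\hat Y_k$ be the most likely value of $Y_k$ given
$(\omega_{\le k},x_{\le k})$. For $k\le r$, (\ref{close}) says that
resampling the later levels of both $\omega$ and $x$ changes $Y_k$ with
probability $o(1)$, for almost every initial $\omega$. Any value other
than $\hat Y_k$ has conditional probability at most $1/2$, so
$\PP_x(Y_k\ne\hat Y_k)\le o(1)$. Also $\hat Y_{r+1}=Y_{r+1}$.

For $k\ge1$ and a value $y$, consider the element of $L^2$
\[
\pi(\omega)=\E_x\big[1\{Y_k=y\}-Q(y|Y_{<k})\,\big|\,x_{<k}\big].
\]
By (\ref{close}), the scalar product of $\pi(\omega)$ and $\pi(\omega')$
is at most $o(1)$ for almost all pairs that share $\omega_{<k}$. This
bound extends by continuity to the support of the conditional law of
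$\pi$, so $\|\pi(\omega)\|^2\le o(1)$ almost surely. The degrees are
tight, so only finitely many $y$ matter. Thus the law of $\hat Y_k$ given
$x_{<k}$ is within $o(1)$ of $Q(\cdot|\hat Y_{<k})$ in mean total
variation. Put $Y_0^\circ=Y_0$, and define $Y^\circ_k$ inductively by a
maximal coupling of this law with $Q(\cdot|Y^\circ_{<k})$.
\end{proof}

\section{Stability of a single clause}\label{clause}

We now show that what a clause transmits to one of its sites is
exponentially insensitive to the other sites.

For a finite set $S_{r+1}$ with the discrete metric, let $S_{k-1}$ be the
space of probability measures on $S_k$, with the Kantorovich distance
$\dd\le1$. An $S_{r+1}$-valued function of variables generated in levels
has \emph{fields} $\xi_k\in S_k$: $\xi_{r+1}$ is the function itself, and
$\xi_{k-1}$ is the law of $\xi_k$ given the levels below $k$. For two such
functions, $\E\dd(\xi_k,\xi'_k)$ is at most the probability that they
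differ. Conversely, an element of $S_{l-1}$ generates levels
$l,\dots,r+1$ by successive sampling. Using optimal couplings, two
elements can be generated jointly so that $\Delta_k=\dd(\xi_k,\xi'_k)$ is
a martingale.

Fix $1\le l\le r+1$, a table, and inputs $\bP=(P_1,\dots,P_{K-1})$, where
$P_j\in S_{l-1}$ is the field of a spin $\sigma_j$. Generate these spins
independently, add a uniform row $a$ at level $r+1$, and tilt by
\begin{equation}\label{F}
F=\sum_{j\ge1}\ln(1+f_j(a)\sigma_j).
\end{equation}
This tilt does not involve column $0$. The \emph{output} $\eta(\bP)$ is
the field of $f_0(a)$ at level $l-1$ under the tilted law. Define also
\[
p(\bP)=\sum_{k=l-1}^r\PP^{(k)}(a\wedge a'\ne k),
\]
where $\PP^{(k)}$ is the law of two tilted samples that share the levels
up to $k$ and are then independent. A small $p$ means that the rows copy
the genealogy of the replicas.

In the \emph{ideal clause} the ports carry independent copies of
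$Y\sim Q$, and the exponents are $m_k$ instead of $\zeta_k$. We mark its
quantities by $\circ$. The next result is proved in Appendix
\ref{planted}.

\begin{proposition}\label{lock}
For large $K$, the ideal clause with $l=1$ satisfies
$\E p^\circ\le e^{-\kappa K}$, the average being over the table and the
degrees.
\end{proposition}

\begin{lemma}\label{sens}
Suppose that $\bP,\bP'$ differ only at port $j$. Let $p^-$ be the value
of $p$ when this port is deleted, and let $\E^0$ average over column $0$.
Then
\[
\E^0\dd(\eta(\bP),\eta(\bP'))\le C\,\dd(P_j,P'_j)\sqrt{p^-}.
\]
\end{lemma}

\begin{proof}
Generate $P_j,P_j'$ jointly, with the martingale $\Delta_k$. A minus sign
marks the tilt $\T^-$ without the $j$-th term of (\ref{F}); under it,
port $j$ is independent of the rest. We have $|F_k-F_k^-|\le C$ and
\[
e^{\zeta_k(F_{k-1}-F^-_{k-1})}=\E_k\rho_k^-e^{\zeta_k(F_k-F_k^-)},
\]
and likewise for $F'$. Downward induction gives
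$|F_k-F'_k|\le C\Delta_k$, whence
\begin{equation}\label{dens}
\rho_k,\rho'_k\le C\rho_k^-,\qquad
|\rho_k-\rho_k'|\le C\rho_k^-(\Delta_k+\Delta_{k-1}).
\end{equation}

Let $\T_k^-$ be $\T^-$ conditioned on the levels up to $k$. For $k\le r$
let $\hat a_k$ be the most likely value of $a|_k$ under $\T_k^-$. Put
$\theta_{r+1}=\T^-_r(a\ne\hat a_r)$ and, for $l\le k\le r$,
\[
\theta_k=\T^-_{k-1}(\hat a_{k-1}\not\preceq\hat a_k)
+\Big(\sum_v\T^-_{k-1}(\hat a_k=v)^2\Big)^{1/2}.
\]
By the definition of $p^-$, $\T^-(a|_k\ne\hat a_k)\le p^-$. Two samples
that split after level $k-1$ therefore have the same $\hat a_k$ with
probability at most $3p^-$. So the quantities
$\Theta_k=\T_k^-\sum_{n>k}\theta_n$ satisfy
$\Theta_{l-1}\le C\sqrt{p^-}$. They depend neither on port $j$ nor on
column $0$.

For $k\le r$ let $\hat\eta_k$ be the field at level $k$ of $f(\epsilon)$,
where $\epsilon^1,\dots,\epsilon^k$ are the signs of $\hat a_k$ in column
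$0$ and each later sign is drawn uniformly at its own level. Let
$\hat\eta_{r+1}=f_0(a)$. Suppose that $\lambda$ is a function of the
levels up to $k$ which does not involve column $0$, and that
$|\lambda|\le\rho_k^-A$, where $A$ depends only on port $j$. We claim that
\begin{equation}\label{star}
\E^0\sup_u\big|\E_k\lambda\,\big(u(\hat\eta_k)-\hat\eta_{k-1}(u)\big)\big|
\le C\theta_k\E_kA ,
\end{equation}
the supremum being over $1$-Lipschitz functions on $S_k$. This is clear
for $k=r+1$. For $k\le r$, the event $\hat a_{k-1}\not\preceq\hat a_k$ is
accounted for by the first term of $\theta_k$. On its complement,
$u(\hat\eta_k)-\hat\eta_{k-1}(u)$ is the sign of the vertex $\hat a_k$ in
column $0$, times a number of modulus at most one that does not depend on
level $k$. The signs of siblings are independent, apart from the matched
pairs. By the Cauchy-Schwarz inequality this part is at most
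\[
\Big(2\sum_v\big(\E_k\lambda1\{\hat a_k=v\}\big)^2\Big)^{1/2}
\le\sqrt2\,\theta_k\E_kA,
\]
which proves (\ref{star}).

Let $\eta_k,\eta'_k$ be the fields of $f_0(a)$ under the two tilts. Put
$e_k=\E^0\dd(\eta'_k,\hat\eta_k)$ and
$\delta_k=\E^0\dd(\eta_k,\eta_k')$; both vanish at $k=r+1$. Taking
$\lambda=\rho'_k$ in (\ref{star}) gives
$e_{k-1}\le\E_k\rho'_ke_k+C\theta_k$, so $e_k\le C\Theta_k$. Next,
\begin{equation}\label{split}
\dd(\eta_{k-1},\eta'_{k-1})\le\E_k\rho_k\dd(\eta_k,\eta'_k)
+\sup_u|\E_k(\rho_k-\rho'_k)u(\eta'_k)|.
\end{equation}
Take $\lambda=\rho_k-\rho'_k$, which has mean zero. By (\ref{dens}) and
(\ref{star}),
\[
\delta_{k-1}\le\E_k\rho_k\delta_k+\E_k|\lambda|e_k+C\theta_k\Delta_{k-1}
\le C\E_k\rho_k^-\delta_k+C\Delta_{k-1}\Theta_{k-1}.
\]
By induction $\delta_k\le C\Delta_k\Theta_k$. The case $k=l-1$ is the
lemma.
\end{proof}

To transfer Proposition \ref{lock} to nearly ideal inputs, write
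$A\simeq A'$ if $|A|,|A'|\le CK$ and
$K^{-1}\ln\PP(|A-A'|>\varepsilon K)\to-\infty$ for every $\varepsilon>0$.
A sum of at most $K$ independent variables in $[0,1]$, with means
uniformly $o(1)$, is $\simeq0$.

The recursion (\ref{tilt}) preserves this relation. Indeed, suppose that
the exceptional event at level $k$ has probability at most $e^{-2BK}$.
Its conditional probability is then at most $e^{-BK}$, outside an event
of probability $e^{-BK}$. For large $B$ its contribution to
$\E_ke^{\zeta_kF_k}\ge e^{-CK}$ is negligible. Finally, by Lemma
\ref{param}, replacing $\zeta$ by $m$ changes each $F_k$ by $o(K)$.

\begin{proposition}\label{contract}
Let the ports carry i.i.d.\ variables, independent of the table, which
determine $(Y^{\circ}_{j,<l},P_j,P'_j)$, where $Y^\circ_{j,<l}$ follows
$Q$. Let $P_j^\circ$ be the field of the ideal spin given
$Y^\circ_{j,<l}$, and assume that
\[
\E\dd(P_j,P^\circ_j)+\E\dd(P'_j,P^\circ_j)=o(1).
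\]
Let $\varrho>0$ be a function of these variables and of columns
$1,\dots,K-1$, which changes by a factor at most $C$ when the variables
of one port are changed. Assume that $\ln\varrho\simeq\ln\varrho^\circ$,
where $\varrho^\circ=\prod_{1\le k<l}\rho_k^\circ$. Then, for $K$ large
in terms of the rates in these assumptions,
\[
\E\,\varrho\,\dd(\eta(\bP),\eta(\bP'))\le e^{-\kappa K}\,\E\dd(P_1,P'_1).
\]
\end{proposition}

\begin{proof}
Replace the inputs one at a time, and let $p_j^-$ be the quantity of
Lemma \ref{sens} at step $j$. It does not depend on port $j$, which has a
bounded influence on $\varrho$. The left side is therefore at most
\[
C\,\E\dd(P_1,P_1')\sum_j\big(\E\varrho\cdot\E\varrho\,p_j^-\big)^{1/2}.
\]
Generate the inputs of step $j$ jointly with $\bP^\circ$. The number of
spins that differ from the ideal ones is $\simeq0$, so the logarithms of
all the densities are equivalent to the ideal ones. Since the densities
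are at most $e^{CK}$, we get $\E\varrho\le e^{o(K)}$ and
\[
\E\varrho\,p^-_j\le e^{o(K)}\E\varrho^\circ p^\circ(\bP^\circ)+e^{-K}.
\]
The last expectation consists of the terms $k\ge l-1$ of the sum bounded
in Proposition \ref{lock}.
\end{proof}

\section{The exact structure from the cavity equation}\label{exact}

We need two more remarks. First, a new spin attached to $d$ clauses with
outputs $\eta_1,\dots,\eta_d$ has a field
$\mathcal S(\eta_1,\dots,\eta_d)$. It is obtained by generating
$f_1,\dots,f_d$ independently from the outputs, adding a uniform spin
$\sigma$ at level $r+1$, and tilting by $\sum_\nu\ln(1+f_\nu\sigma)$. This
function is bounded by $Cd$. The argument for (\ref{dens}), followed by
(\ref{split}), gives
\begin{equation}\label{site}
\dd\big(\mathcal S(\eta_1,\dots,\eta_d),
\mathcal S(\eta'_1,\dots,\eta'_d)\big)
\le C^d\sum_{\nu\le d}\dd(\eta_\nu,\eta'_\nu).
\end{equation}
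Second, we use a standard property of exchangeable arrays.

\begin{lemma}\label{ident}
Let $(u_n)$ and $(x_i)$ be independent i.i.d.\ sequences. Given them, let
the entries $\xi_{ni}$, with values in a compact metric space, be
independent with laws $P(u_n,x_i)$. Then $P(u_n,x_i)$ is a measurable
function of the entries outside any given finite set.
\end{lemma}

\begin{proof}
For a continuous $|\varphi|\le1$, let $T$ be the operator with kernel
$\int\varphi\,dP(u,x)$. For $j\ge1$, the kernel of $(TT^*)^jT$ at
$(u_n,x_i)$ is the $L^2$ limit of averages of products of
$\varphi(\xi)$ along paths from $n$ to $i$ that avoid the finite set.
Moreover $(1-(1-TT^*)^j)T\to T$ in the Hilbert-Schmidt norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For a fixed path $\omega$ in (\ref{rep}), let $\xi_k(\omega,x_{\le k})$,
$-1\le k\le r+1$, be the fields of the spin as a function of $x$ alone.
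We prove by downward induction the statement
\[
(A_l):\quad\text{for all $k\ge l$, $\xi_k$ almost surely does not depend
on $\omega_{>k}$.}
\]
It is trivial for $l=r+1$.

\emph{The levels $l\ge1$.} Assume $(A_l)$. Then $P=\xi_{l-1}$ depends only
on $(\omega_{\le l},x_{<l})$. Let $P'$ be its value when $\omega_l$ is
replaced by an independent copy $\omega_l'$. We must show that
$D=\E\dd(P,P')$ vanishes.

Fix a vertex $\beta$ of depth $l-1$, with children $\beta n$. By $(A_l)$,
the field $\xi_l$ of site $i$ at $\beta n$ is an iterated empirical
measure of the spins below $\beta n$. Given $\omega_{<l}$, these fields
form an array as in Lemma \ref{ident}. So $P$ and $P'$ are the
conditional laws of the entries $n=1$ and $n=2$ of one site, given all
the other entries. In particular, $D$ is determined by the law of the
labelled spin array.

Represent this site by Lemma \ref{cav}, with a Poisson number $d$ of
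clauses, and use the invariance of the cascade. Condition on the tables,
on all variables of levels below $l$, on the $\omega_{\beta n}$, and on
the other entries. By $(A_l)$, the two entries then have the laws
\[
\mathcal S(\eta(\bP_1),\dots,\eta(\bP_d)),\qquad
\mathcal S(\eta(\bP'_1),\dots,\eta(\bP'_d)),
\]
where $\bP_\nu,\bP'_\nu$ list the values of $P,P'$ at the fresh sites of
clause $\nu$. Convexity of $\dd$ and (\ref{site}) give
\begin{equation}\label{D}
D\le\E\,C^d\sum_{\nu\le d}\widetilde\E\,
\dd(\eta(\bP_\nu),\eta(\bP'_\nu)).
\end{equation}
Here $\widetilde\E$ refers to the joint tilt of $\omega$ and of the fresh
sites by the sum of the $d$ functions (\ref{F}). Dropping the terms that
contain the new spin has cost another factor $C^d$.

Fix $\nu$. Tilt first by the other $d-1$ clauses, and absorb their
variables in $\omega$. This changes the kernels that generate $\omega$,
but preserves the almost sure statements of Lemma \ref{couple} and
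$(A_l)$. The further tilt by clause $\nu$ gives
$(\omega_{<l},\omega_l,\omega'_l)$ and the variables $x_{<l}$ of its ports
the density
\[
\varrho=\bar\rho_l(\omega_l)\,\bar\rho_l(\omega_l')
\prod_{1\le k<l}\rho_k,
\]
where $\bar\rho_l$ is the average of $\rho_l$ over the variables of level
$l$ other than $\omega_l$.

Now fix $(\omega_{<l},\omega_l,\omega_l')$. The ports are i.i.d., and by
Lemma \ref{couple} both $P$ and $P'$ are within mean distance $o(1)$ of
the same $P^\circ$. The same lemma gives $F\simeq F^\circ$, uniformly in
$\omega$. Hence $F_k\simeq F_k^\circ$ uniformly in $\omega_{\le k}$,
whatever the kernels used to integrate $\omega_{>k}$, and likewise
$\ln\bar\rho_l\simeq0$. Thus $\ln\varrho\simeq\ln\varrho^\circ$. One port
changes each $F_k$ by at most $C$. Proposition \ref{contract} applies,
and bounds term $\nu$ of (\ref{D}) by $e^{-\kappa K}$ times the mean of
$\dd(P,P')$ under the tilt by the other clauses.

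That mean equals $D$. Indeed, by Lemma \ref{cav} for $d-1$ sites of
degree one, this tilt does not change the law of the labelled array on
the remaining sites. We conclude that $D\le e^{-\kappa K}\E[d\,C^d]\,D$.
So $D=0$ for large $K$, which is $(A_{l-1})$.

\emph{The root.} Under $(A_0)$, the fields $\xi_0$ of the sites are
conditionally i.i.d.\ with law $\xi_{-1}(\omega_0)$. Level $0$ is never
tilted. So by Lemma \ref{cav} this law is almost surely that of
$\mathcal S(\eta(\bP_1),\dots,\eta(\bP_d))$, when the inputs are sampled
independently from it. Take two typical values $\xi_{-1},\xi'_{-1}$ and
couple their samples optimally. By Lemma \ref{couple} both laws are
within $o(1)$ of the ideal one, so this coupling can be glued to a
coupling with $P^\circ$. Proposition \ref{contract}, with $l=1$ and
$\varrho=1$, and (\ref{site}) give
$\dd(\xi_{-1},\xi'_{-1})\le\frac12\dd(\xi_{-1},\xi'_{-1})$. Hence
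$\xi_{-1}$ is deterministic.

Given all the $\omega_\beta$, the sites are now independent, and each is
generated down the tree by successive sampling from the same $\xi_{-1}$.
With Lemma \ref{param}, this proves part 1.

\emph{The hidden levels.} Let $P=\xi_{h-1}$, and let $P'$ be the field of
the opposite spin. By the symmetry of $Q$, both are close to the same
$P^\circ$. Because $f_j(\bar a)=-f_j(a)$, reversing all the inputs
reverses the output of a clause, and hence the new spin. So (\ref{D}) and
its estimate hold for this pair too, with $l=h$ and
$\varrho=\prod_{1\le k<h}\rho_k$. They give $P=P'$. The spin thus has mean
zero given $x_{<h}$, and $q_{12}=0$ whenever $k_{12}<h$.

\emph{Counting the levels.} By part 1, $q_{12}$ is a number $q^{(l)}$ on
the event $k_{12}=l$. Likewise $q_{1234}$ is a number $\tilde q^{(l)}$ on
the event $k_{12}=k_{34}=r$, $k_{13}=l$. All these events have positive
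probability. Let $s=Q(\sigma|Y_{\le r})$ be the ideal magnetization. By
(\ref{close}),
\[
q^{(l)}=Q\big[Q(s|Y_{\le l})^2\big]+o(1),\qquad
\tilde q^{(l)}=Q\big[Q(s^2|Y_{\le l})^2\big]+o(1).
\]
The main terms are second moments of martingales. At degree one,
$s=f(\epsilon)$ with $\epsilon$ uniform. So the first martingale has
nonzero increments at the levels $l\ge h$, and the second at the levels
$1\le l<h$. For large $K$, therefore,
\[
0=q^{(0)}=\dots=q^{(h-1)}<q^{(h)}<\dots<q^{(r)},\qquad
\tilde q^{(0)}<\dots<\tilde q^{(h-1)}.
\]
This proves parts 3 and 4. It also shows that $(q_{13},q_{1234})$ takes
$r+1$ values on the event that $q_{12}$ and $q_{34}$ are maximal. In a
structure of depth $r'$, two replicas at maximal overlap have the same
magnetizations. On that event the pair is then a function of
$\alpha^1\wedge\alpha^3$, and takes at most $r'+1$ values. Part 2 follows.
\end{proof}

\section{Conclusion and outlook}

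We have obtained cascades of every finite depth as exact limits of dilute
Ising models, with parameters forming a dense subset of the simplex. Any
strengthening of the relations of \cite{bds} that is to hold for general
dilute models, negligible perturbations being allowed, must admit all of
them. For $h\ge2$ these limits satisfy the stability relations, the
self-averaging identities and the cavity equation, and yet their
multi-overlaps are not functions of their overlaps.

The interactions were designed for the purpose and their arity is large,
so the theorem says nothing about the Viana-Bray model. We have not
proved that different subsequences give the same parameters $\zeta_l$,
nor treated the exact structure of the model without $H'_N$. It would be
interesting to know whether a single arity suffices for all depths.

\appendix
\section{Moment computations for the finite system}\label{moments}

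We prove Proposition \ref{coarse}. Here $o(\cdot)$ refers to $N\to\infty$
followed by $K\to\infty$. The number of clauses is $M\sim cN/K$, so
$C^M=e^{o(N)}$.

We condition on the positions of the ports. With probability tending to
one, $\sum_id_i^2\le CN$ and the following holds. For every colouring of
the clauses with a fixed number of colours, in proportions
$z_1,z_2,\dots$, the numbers of ports of each colour at a uniform site
are within $o(1)$ of independent Poisson variables of means
$cz_1,cz_2,\dots$. This follows from the bounded differences inequality
and a union bound over the $C^M$ colourings.

For each $\ba$, the array $\epsilon(\ba)$ of the signs read at all ports
is uniform. Let $Q_N$ be the product over sites of the laws of the signs
under $Q(\cdot|d_i)$. Choosing a depth $k_\nu$ for each clause selects the
set $I$ of the signs of level at most $k_\nu$ at its ports. Let $z_l$ be
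the fraction of clauses with $k_\nu\ge l$. Let $T_I$ be the logarithm of
the density of the marginal of $Q_N$ on $I$, with respect to the uniform
law, and let $D_I=Q_N(T_I)$.

Apply the chain rule level by level. Conditioning on all the signs of
lower level can only increase each term, so (\ref{han}) gives
\begin{equation}\label{DI}
D_I\le N\sum_l\big[cR_lz_l-\kappa z_l(1-z_l)\big]+o(N).
\end{equation}
When $k_\nu\equiv l$ we write $T_l,D_l$. Then
$D_l=Nc(R_1+\dots+R_l)+o(N)$, and the first $l$ levels of $\ba$ can be
chosen in $e^{D_l+o(N)}$ ways. For $\delta>0$ let
\[
\mathcal T=\{|T_I-D_I|\le\delta N\text{ for all }I\}.
\]
Site $i$ contributes at most $Cd_i$ to $|T_I|$. Hoeffding's inequality
therefore gives $Q_N(\mathcal T^c)\le e^{-\delta^2N/C}$ for large $K$.

\medskip\emph{Counting tuples.} The \emph{pattern} $\pi$ of
$(\ba^1,\dots,\ba^n)$ lists the values of $\sqcap$ and $\varsigma$ for all
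pairs and all clauses. There are at most $C^M$ patterns. For the $b$-th
configuration, let $I$ and $z^b_l$ correspond to the depths
$k_\nu=\max_{b'<b}a^b_\nu\sqcap a^{b'}_\nu$, with $k_\nu=0$ for $b=1$. Its
signs in $I$ are copies of earlier ones, reversed at level $h$ where
$\pi$ says so. Its other signs are fresh. Let $Q^\pi$ be the law of the
$n$ arrays when, at each stage, the fresh signs are instead drawn from
$Q_N$ conditioned on those in $I$. It is a product over sites.

The $b$-th configuration can be chosen in at most
$\exp(D_r-Nc\sum_lR_lz^b_l+o(N))$ ways. On $\mathcal T$, the uniform law of
its fresh signs is at most $e^{-D_r+D_I+2\delta N}$ times their
conditional law under $Q_N$. By (\ref{DI}), the expected number of tuples
with pattern $\pi$, with all arrays in $\mathcal T$, and with joint array
in a set $\mathcal B$, is at most
\begin{equation}\label{count}
\exp\Big(C\delta N-\kappa N\sum_{b,l}z^b_l(1-z^b_l)\Big)Q^\pi(\mathcal B).
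\end{equation}

\emph{The partition function.} After averaging over the spins, $\ba$ has
weight $w(\ba)=\exp\sum_iX_r$, the sum being over sites. Put
$Z=\sum_{\ba}w(\ba)$ and $\gamma_l=1/m_l-1/m_{l+1}>0$. Summation by parts
gives
\[
\ln w=\sum_iX_0+T_r+\sum_{l\le r}\gamma_lT_l .
\]
Define $\ln Z^*$ by replacing each $T_l$ with $D_l$ in this formula. Since
$\E e^{T_l}=1$, Markov's inequality shows that with probability tending to
one $T_l\le D_l+o(N)$ for all $l$ and $\ba$. Applying it once more, to
$\sum_{\ba}e^{T_r}1\{\epsilon(\ba)\notin\mathcal T\}$, we get
\begin{equation}\label{atyp}
\sum_{\epsilon(\ba)\notin\mathcal T}w(\ba)
\le Z^*e^{o(N)}Q_N(\mathcal T^c).
\end{equation}

The number of $\ba$ with $\epsilon(\ba)\in\mathcal T$ has mean at least
$e^{-C\delta N}$ and, by (\ref{count}), second moment at most
$e^{C\delta N}$. Hence $Z\ge Z^*e^{-C\delta N}$ with probability at least
$e^{-C\delta N}$. Each of the $KM\sim cN$ independent columns changes
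$\ln Z$ by at most $\ln7$. By bounded differences,
$\ln Z\ge\ln Z^*-C\sqrt\delta N$ with probability tending to one. As
$\delta$ is arbitrary, $Z\ge Z^*e^{-o(N)}$. By (\ref{atyp}), for every
fixed $\delta$ and large $K$, the configurations outside $\mathcal T$ have
exponentially small Gibbs weight.

\medskip\emph{Conclusion.} Under $Q^\pi$, a fixed deviation of the
empirical law over sites from its mean has exponentially small
probability, at a rate independent of $\delta$. Take $\delta$ small
compared with the tolerances required. By (\ref{count}), with probability
tending to one, every tuple in $\mathcal T$ has all $z_l^b$ close to $0$ or
$1$, and has empirical law close to its mean under $Q^\pi$. For pairs, the
first fact gives the common depth $k_{12}$.

If $k_{12}\ge h$, let $z$ be the fraction of clauses with $\varsigma=1$.
In the second replica, the average of $\epsilon^h_1\epsilon^h_2$ over the
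sites of degree two is close to $(2z-1)^2$ times its ideal mean. By the
case $n=1$ it is also close to the ideal mean itself, which is positive
by Lemma \ref{entropy}. So $z$ is close to $0$ or $1$, which proves part 1.

Apply part 1 with a tolerance much smaller than $\varepsilon$. If no
$\varsigma_{bb'}$ is $-1$, the factor of $Q^\pi$ at all but a small
fraction of the sites is the law of the signs under $Q^k(\cdot|d_i)$.
Given the rows, the spins are independent and follow the last kernel of
$Q$. Hoeffding's inequality gives part 2. \qed

\section{Entropy computations for the ideal clause}\label{planted}

We prove Proposition \ref{lock}. Average over the spins at the ports, and
write $Y_{\le k}$ for the data of all $K-1$ ports up to level $k$. The
reference law is that of an independent table, independent data of law
$Q$, and a uniform row. Let $\T$ be the tilted law of
$(\text{table},Y_{\le r},a)$. We compare it with a planted law.

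For a site of degree $d$ with one extra port, put
$u_k=X_k^{(d+1)}-X_k^{(d)}$, where the superscript is the degree. Then
$|u_k|\le C$, and $u_r=\ln(1+f(\epsilon)s)$, where $s$ is the
magnetization without the extra port. Let $U_k(a)$ be the sum of $u_k$
over $j\ge1$, the extra ports carrying $\epsilon_j(a)$. The \emph{planted
law} $\T^*$, with expectation $\E^*$, has density
$\prod_{k\le r}e^{m_k(U_k(a)-U_{k-1}(a))}$. Under it the row $a=a^*$ is
uniform. The pairs formed by the datum of port $j$ and by
$\epsilon_j(a^*)$ are independent, and each has the ideal law at degree
$d+1$, with $d$ Poisson.

\medskip\emph{The rows copy the genealogy under $\T^*$.} Let
$\lambda_{k,n}(a)$ be the density of the marginal of these pairs on
$(Y_{\le k},\epsilon^{\le n})$, evaluated at row $a$. Put
\[
\ell_{k,n}=\ln\frac{\lambda_{k,n}(a^*)}{L_1\cdots L_n},\qquad
\bar\ell_{k,n}=\ln\frac{\lambda_{k,n}(\bar a^*)}{L_1\cdots L_n}
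\quad(n\ge h).
\]
Up to constants, these are sums of $K-1$ bounded i.i.d.\ terms. With the
entropy computed for one port,
\[
\E^*(\ell_{k,n}-\ell_{k,n-1})
=K\big[\ln2-\mathsf H(\epsilon^n|\epsilon^{<n},Y_{\le k})-R_n\big]+O(1).
\]
For $n\le k$ the bracket is at least $\E J^n_{d+1,d+1}-R_n>0$. For $n>k$
it is at most $\E J^n_{d+1,1}-R_n<0$. Moreover
$\E^*(\ell_{k,n}-\bar\ell_{k,n})$ is $K-1$ times a relative entropy, which
is positive for $n=k\ge h$ by Lemma \ref{entropy}. Let $B_k$ be the sum of
all $e^{\ell_{k,n}}$ with $n\ne k$ and of all $e^{\bar\ell_{k,n}}$.
Hoeffding's inequality gives
\begin{equation}\label{gap}
\T^*\big(B_k>e^{\ell_{k,k}-2\kappa K}\big)\le e^{-\kappa K}.
\end{equation}

With $L=L_1\cdots L_r$, the density of $(\text{table},Y_{\le k})$ under
$\T^*$ is $\Lambda_k=L^{-1}\sum_a\lambda_{k,r}(a)$. Given these
variables, the row has probabilities proportional to $\lambda_{k,r}(a)$.
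Group the rows by the values of $a\sqcap a^*$ and $\varsigma(a,a^*)$, and
average over the signs not determined by those of $a^*$. The group with
$a\sqcap a^*=k$ and $\varsigma\ne-1$, in which $a\wedge a^*=k$,
contributes at most $e^{\ell_{k,k}}$ to the mean of $\Lambda_k$. The other
groups contribute at most $B_k$. Jensen's inequality and (\ref{gap}) give
\begin{equation}\label{ent}
\E^*\ln\Lambda_k\le\E^*\ell_{k,k}+\varepsilon_K ,
\end{equation}
where $\varepsilon_K$ is exponentially small in $K$.

Keeping only the rows below $a^*|_k$, we have
$\Lambda_k\ge e^{\ell_{k,k}}\Lambda'$, where $\lambda_{k,k}(a^*)\Lambda'$
is the planted density of $(\text{table},Y_{\le k},a^*|_k)$. Since
$\lambda_{k,k}$ has mean one under the reference law,
$\T^*(\Lambda'\le e^{-\kappa K})\le e^{-\kappa K}$. Combine this with
(\ref{gap}) and the bound on the other groups. It follows that a second
row $a'$, sampled given the table and $Y_{\le k}$, satisfies
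$a'\wedge a^*=k$ except with exponentially small probability.

\medskip\emph{The laws $\T$ and $\T^*$ are close.} Adding a constant, we
may take $F_r=\ln\sum_ae^{U_r(a)}$. Put
$G_k(a)=U_k(a)+\sum_{n>k}m_n^{-1}\ln L_n$, so that
$\ell_{k,k}=\sum_{n\le k}m_n(G_n-G_{n-1})(a^*)$. We first check that,
under the reference law,
\begin{equation}\label{root}
\E e^{m_1(F_0-G_0)}\le1 .
\end{equation}
Define $V(a)=e^{U_r(a)}$ on rows. For $v$ of depth $k-1$ let
$V(v)^{m_k}=\sum_{v'}\E_kV(v')^{m_k}$, where $v'$ runs over the children
of $v$ and $\E_k$ integrates $Y_k$. By subadditivity of
$z\mapsto z^{m_k/m_{k+1}}$ and downward induction, $e^{m_{k+1}F_k}$ is at
most the sum of $V(v)^{m_{k+1}}$ over the vertices of depth $k$. By
concavity of the same function, the average of $V(v)^{m_{k+1}}$ over the
signs below $v$ is at most $e^{m_{k+1}G_k(v)}$. The case $k=0$ is
(\ref{root}).

Let $z_k=\E^*(F_k-G_k(a^*))$. Clearly $z_r\ge0$. The entropy inequality,
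(\ref{root}) and (\ref{ent}) give
$m_1z_0\le\E^*\ln\Lambda_0\le\varepsilon_K$. Let $\mathcal K_k\ge0$ be the
relative entropy of $\T^*$ with respect to $\T$ on
$(\text{table},Y_{\le k})$. By (\ref{ent}),
\[
\mathcal K_k=\E^*\ln\Lambda_k-\E^*\sum_{n\le k}m_n(F_n-F_{n-1})
\le\varepsilon_K-\sum_{n\le k}m_n(z_n-z_{n-1}).
\]
Multiply by $1/m_k-1/m_{k+1}$ for $1\le k<r$, by $1/m_r$ for $k=r$, and
add. The sum telescopes to
\[
\mathcal K_r/m_r+z_r\le z_0+\varepsilon_K/m_1\le C\varepsilon_K .
\]
Under $\T$ the row has conditional probability $e^{U_r(a)-F_r}$, so
including it adds at most $z_r$ to the relative entropy. By Pinsker's
inequality, $\T$ and $\T^*$ are exponentially close in total variation.
So are the laws of two samples that share the table and $Y_{\le k}$. The
estimate obtained under $\T^*$ therefore holds under $\T$. \qed

\end{document}
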